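\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theorem}{\it Theorem}
\newtheorem{definition}{\it Definition}
\newtheorem{corollary}{\it Corollary}
\newtheorem{observation}{\it Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\boldsymbol{\varepsilon}}

\begin{document}

\title{Fundamental Limits of Prediction: A Short Proof from a Likelihood-Ratio Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We give a short proof of the theorem of Fang and Zhu that bounds the $\mathcal{L}_p$ norm of a prediction error from below by a function of the conditional entropy, and that characterizes equality. We show that an error whose norm is at most the claimed bound must have one prescribed conditional density. This single implication, which rests on one use of $\ln t \leq t-1$, contains both the bound and its equality condition, including for $p=\infty$ and for randomized predictors. It also shows that one of the two original conditions for equality implies the other.
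\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{ntropy} limits the accuracy with which a random quantity can be reproduced. In source coding, this is expressed by the Shannon lower bound \cite{shannon,berger}; in mean-square estimation, by the continuous counterpart of Fano's inequality \cite{cover}. Fang and Zhu \cite[Theorem~1]{fang}, extending their work \cite{fangciss}, formulated such a limit for sequential prediction with side information. Their theorem bounds the $\mathcal{L}_p$ norm of the error of every causal predictor in terms of the conditional entropy of the target given the data. It further states that the bound is attained exactly when the error has a specified generalized Gaussian density and carries no information about the data.

The proof in \cite{fang} quotes the maximum-entropy theorem for $\mathcal{L}_p$ norms \cite{dolinar}, and then splits the entropy of the error into a conditional entropy and a mutual information. For finite $p$, the inequality also appears in the work of Xu and Raginsky \cite[Theorem~3]{xu}, who combine the Shannon lower bound with data processing, and in that of Dytso et al.\ \cite{dytso}. The equality condition parallels the backward-channel condition for the Shannon lower bound; see \cite[Theorem~4.3.1]{berger}, \cite[Theorem~4]{kostina}, and, for a recent treatment of generalized Gaussian sources, \cite{covering}.

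In this paper, we obtain the whole theorem from the chain
\begin{equation*}
0 \leq \E \ln \mathbf{r} \leq \E\, \mathbf{r} - 1 \leq 0,
\end{equation*}
where $\mathbf{r}$ is a likelihood ratio. Its denominator is the conditional density of the error. Its numerator is the generalized Gaussian density with the same entropy, which does not depend on the predictor. The entropies cancel in $\E \ln \mathbf{r}$, so the chain holds whenever the norm of the error is at most the claimed bound. It then forces $\mathbf{r}=1$, which determines the law of the error. No maximum-entropy theorem, chain rule, data processing inequality, or optimization is needed.

Note that the ingredients are classical. Applying $\ln t \leq t-1$ to a ratio of densities is the usual proof of Gibbs' inequality. Its conditional form underlies the dual approach to the Shannon lower bound \cite{berger,csiszar,kostina} and the variational bound of \cite{barber}. Comparison with a Gaussian of equal entropy is familiar from the entropy power inequality \cite{dembo}. Our contribution is to arrange them so that one implication replaces the separate derivations of the bound and of its equality case.

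Section~II fixes the notation. Section~III contains the theorem, its proof, and a comparison with earlier proofs. Sections~IV and~V treat generalization and recursion, and Section~VI concludes.

\section{Preliminaries}

Boldface letters stand for random objects, and every function is taken to be measurable. We write $\log$ for the binary logarithm and $\ln$ for the natural one. For $0<p<\infty$, let $\| \mathbf{x} \|_p = ( \E |\mathbf{x}|^p )^{1/p}$, and let $\| \mathbf{x} \|_\infty = \esssup |\mathbf{x}|$.

\begin{definition}
If $\mathbf{y} \in \mathbb{R}$ has conditional density $f(y|d)$ given $\mathbf{d}=d$, its conditional entropy is
\begin{equation*}
h(\mathbf{y} | \mathbf{d}) = - \E \log f(\mathbf{y} | \mathbf{d}).
\end{equation*}
\end{definition}

Entropies are assumed finite; infinite values are dealt with in Section~\ref{special}. Of the mutual information $I(\cdot\,;\cdot)$ we need only that it vanishes for independent arguments, which is immediate from its definition \cite{cover}.

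\begin{definition}
For $0<p<\infty$, let $C_p = 2 \Gamma ( \frac{p+1}{p} ) (p \mathrm{e})^{1/p}$. The generalized Gaussian density of scale $\mu>0$ is
\begin{equation} \label{density}
q_\mu(t) = \frac{\mathrm{e}^{-|t|^p/(p\mu^p)}}{2 \Gamma ( \frac{p+1}{p} ) p^{1/p} \mu}
= \frac{\mathrm{e}^{(1-|t/\mu|^p)/p}}{C_p \mu}.
\end{equation}
For $p=\infty$, let $C_\infty = 2$, and let $q_\mu$ equal $1/(C_\infty \mu)$ on $[-\mu,\mu]$ and zero elsewhere.
\end{definition}

The function $q_\mu$ integrates to one, and a random variable with this density has $\mathcal{L}_p$ norm $\mu$. This is clear for $p=\infty$. For finite $p$, the substitution $s = |t/\mu|^p/p$ gives, for both $j=0$ and $j=1$,
\begin{equation*}
\int \left| \frac{t}{\mu} \right|^{jp} q_\mu(t) \, \mathrm{d}t
= \frac{p^j \, \Gamma(j+1/p)}{\Gamma(1/p)} = 1.
\end{equation*}

The only inequality we shall invoke is
\begin{equation} \label{tangent}
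\ln t \leq t-1 \quad (t>0), \quad \text{with equality only at } t=1.
\end{equation}

\section{Fundamental Limits of Prediction}

We adopt the setting of \cite{fang}, with inputs $\mathbf{x}_i \in \mathbb{R}^n$ and outputs $\mathbf{y}_i \in \mathbb{R}$. At time $k$, the output $\mathbf{y}_k$ is to be predicted from the data
\begin{equation*}
\mathbf{d} = ( \mathbf{y}_{0,\ldots,k-1}, \mathbf{x}_{0,\ldots,k} ),
\end{equation*}
given which it has a conditional density $f(\cdot|\mathbf{d})$. A prediction algorithm, training included, is an arbitrary real-valued function $\widehat{\mathbf{y}}_k = g_k(\mathbf{z})$ of $\mathbf{z} = (\mathbf{d},\mathbf{u})$. The seed $\mathbf{u}$ is conditionally independent of $\mathbf{y}_k$ given $\mathbf{d}$, and is constant for a deterministic algorithm. The prediction error is $\err = \mathbf{y}_k - \widehat{\mathbf{y}}_k$.

\begin{observation} \label{shift}
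Once $\mathbf{z}$ is given, the prediction is a constant. Hence $\err$ has conditional density $f_{\mathbf{z}}(t) = f(t + g_k(\mathbf{z}) | \mathbf{d})$ given $\mathbf{z}$, and $f_{\mathbf{z}}(\err) = f(\mathbf{y}_k | \mathbf{d})$.
\end{observation}

The following is \cite[Theorem~1]{fang}, where it is given for $p \geq 1$.

\begin{theorem} \label{main}
Let $0 < p \leq \infty$ and $h = h( \mathbf{y}_k | \mathbf{y}_{0,\ldots,k-1}, \mathbf{x}_{0,\ldots,k} )$. Every prediction algorithm satisfies
\begin{equation} \label{bound}
\| \err \|_p \geq \mu, \quad \text{where} \quad \mu = \frac{2^h}{C_p}.
\end{equation}
Equality holds if and only if $\err$ has density $q_\mu$ and $I(\err ; \mathbf{d}) = 0$.
\end{theorem}

\begin{IEEEproof}
An error with density $q_\mu$ has norm exactly $\mu$. All the assertions therefore follow from one claim: \emph{if $\| \err \|_p \leq \mu$, then $\err$ has density $q_\mu$ and is independent of $\mathbf{z}$.}

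Suppose that $\| \err \|_p \leq \mu$, and let $\mathbf{r} = q_\mu(\err) / f_{\mathbf{z}}(\err)$, which is almost surely positive and finite. By Observation~\ref{shift} and the choice of $\mu$, we have $\E \ln f_{\mathbf{z}}(\err) = - \ln (C_p \mu)$. Thus $\E \ln \mathbf{r} = 0$ if $p = \infty$, while for finite $p$, by \eqref{density},
\begin{equation} \label{logmean}
\E \ln \mathbf{r} = \frac{1 - \E | \err / \mu |^p}{p}.
\end{equation}
Also, $\E\, \mathbf{r} = \E \int_{\{ f_{\mathbf{z}} > 0 \}} q_\mu(t) \, \mathrm{d}t \leq 1$. In every case, \eqref{tangent} now gives
\begin{equation} \label{chain}
0 \leq \E \ln \mathbf{r} \leq \E\, \mathbf{r} - 1 \leq 0.
\end{equation}
Equality holds throughout, so $\mathbf{r} = 1$ almost surely. That is, for almost every value $z$ of $\mathbf{z}$, we have $f_z = q_\mu$ almost everywhere on $\{ f_z > 0 \}$, and hence almost everywhere on $\mathbb{R}$, since both are probability densities. The conditional density of $\err$ given $\mathbf{z}$ is thus the fixed density $q_\mu$, which is the claim.
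\end{IEEEproof}

The same lines sharpen the statement in two ways.

\begin{corollary} \label{gap}
Equality holds in \eqref{bound} if and only if $\err$ has density $q_\mu$; the condition $I(\err;\mathbf{d})=0$ then holds automatically. Moreover, for finite $p$ and every prediction algorithm,
\begin{equation} \label{identity}
\E |\err|^p = \mu^p \left( 1 + p \, \E \ln \frac{f_{\mathbf{z}}(\err)}{q_\mu(\err)} \right),
\end{equation}
where both sides may be $+\infty$.
\end{corollary}

\begin{IEEEproof}
If $\err$ has density $q_\mu$, then $\|\err\|_p = \mu$ and the claim applies. Identity \eqref{identity} is a rearrangement of \eqref{logmean}, whose derivation does not use $\|\err\|_p \leq \mu$.
\end{IEEEproof}

Note that the first assertion depends on the scale being the number $\mu$ in \eqref{bound}; having the generalized Gaussian shape is not enough. The second says that the relative excess of the $p$th moment is exactly $p$ times the mean relative entropy, in nats, of $f_{\mathbf{z}}$ with respect to $q_\mu$.

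\subsection{Special Cases} \label{special}

The proof makes no use of the composition of $\mathbf{d}$. In particular, $\mathbf{d} = \mathbf{y}_{0,\ldots,k-1}$ gives prediction without side information. For $p=1$, $2$, and $\infty$, the constant $C_p$ equals $2\mathrm{e}$, $\sqrt{2\pi\mathrm{e}}$, and $2$, and the extremal error is Laplace, Gaussian, and uniform, respectively.

When $h = \pm\infty$, there is no density $q_\mu$, but the inequality \eqref{bound} remains valid. If $h=-\infty$, then $\mu=0$, and the inequality is strict because $\err$ has a density. If $h=+\infty$ and $\|\err\|_p$ were finite, we could form $\mathbf{r}$ with any finite scale exceeding $\|\err\|_p$. Then $\E \ln \mathbf{r} = +\infty$, contradicting the last two inequalities of \eqref{chain}.

\subsection{Relation to Earlier Proofs}

The proof in \cite{fang} passes through the entropy of the error:
\begin{equation*}
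h = h(\err|\mathbf{d}) = h(\err) - I(\err;\mathbf{d}) \leq h(\err) \leq \log ( C_p \|\err\|_p ).
\end{equation*}
Written out in full, it uses Gibbs' inequality twice, once for $I \geq 0$ and once for the maximum-entropy theorem, and each use brings its own equality condition. The proof in \cite{xu} likewise rests on two information inequalities. The proof above uses \eqref{tangent} once, and never forms $h(\err)$ or estimates a mutual information.

The shortest earlier route that we know is to specialize the dual proof of the Shannon lower bound \cite{berger,csiszar,kostina}, in which the constraint \cite[Eq.~(14)]{kostina} plays the role of $\E\,\mathbf{r} \leq 1$. For finite $p$, it yields
\begin{equation*}
h \ln 2 \leq \lambda \, \E |\err|^p + \ln \int \mathrm{e}^{-\lambda |t|^p} \mathrm{d}t, \quad \lambda > 0.
\end{equation*}
One then sets aside errors of zero or infinite norm, tunes $\lambda$ to the predictor by taking $\lambda = 1/(p \, \E |\err|^p)$, and solves for the norm. Finally, one returns to the equality case of Gibbs' inequality and identifies the resulting scale with $\mu$. This route also uses Gibbs' inequality only once, so the saving over it is smaller than the saving over \cite{fang}. It consists in removing the steps just listed: the reference density is fixed by the statement of the theorem, and the bound is a by-product of the equality analysis, for finite and infinite $p$ alike.

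What remains is the fact that a positive random variable with $\E\,\mathbf{r} \leq 1$ and $\E \ln \mathbf{r} \geq 0$ equals one. Any proof must establish at least this much, because it is a special case of the theorem for each finite $p$. Indeed, given such an $\mathbf{r}$, take $\mathbf{d} = \mathbf{r}$, $\mathbf{y}_k = \mathbf{r}^{1/p} \mathbf{w}$, and $\widehat{\mathbf{y}}_k = 0$, where $\mathbf{w}$ has density $q_1$ and is independent of $\mathbf{r}$. Then
\begin{equation*}
\E |\err|^p = \E\,\mathbf{r} \leq 1 \leq \mathrm{e}^{\E \ln \mathbf{r}} = \mu^p.
\end{equation*}
Theorem~\ref{main} forces equality here and makes $\err$ independent of $\mathbf{r}$, so that $\mathbf{r} = \E ( |\err|^p \,|\, \mathbf{r} ) = 1$.

\section{Fundamental Limits of Generalization}

Suppose that a learning algorithm is trained on the pairs $(\mathbf{x}_i,\mathbf{y}_i)$, $i=1,\ldots,k$, and returns $\widehat{\mathbf{y}}_{\text{test}}$ on the input $\mathbf{x}_{\text{test}}$. It is then a predictor of $\mathbf{y}_{\text{test}}$ from $\mathbf{d} = ( \mathbf{x}_{\text{test}}, \mathbf{y}_{1,\ldots,k}, \mathbf{x}_{1,\ldots,k} )$. With this target and these data, Theorem~\ref{main} and Corollary~\ref{gap} give \cite[Theorem~2]{fang} in the following form.

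\begin{corollary}
Every learning algorithm satisfies
\begin{equation*}
\| \mathbf{y}_{\text{test}} - \widehat{\mathbf{y}}_{\text{test}} \|_p \geq \mu, \quad \text{where} \quad \mu = \frac{2^{h(\mathbf{y}_{\text{test}} | \mathbf{d})}}{C_p}.
\end{equation*}
Equality holds if and only if the error has density $q_\mu$, in which case it is independent of $\mathbf{d}$.
\end{corollary}

\section{Fundamental Limits of Recursion}

Consider the real-valued recursion
\begin{equation*}
\mathbf{y}_{k+1} = \mathbf{y}_k + g_k(\mathbf{y}_{0,\ldots,k}) + \mathbf{n}_k
\end{equation*}
driven by the noise $\mathbf{n}_k$, and let $\mathbf{d} = (\mathbf{n}_{0,\ldots,k-1}, \mathbf{y}_0)$. We recover \cite[Theorem~3]{fang} as follows.

\begin{corollary}
For all recursion functions,
\begin{equation*}
\| \mathbf{y}_{k+1} - \mathbf{y}_k \|_p \geq \mu, \quad \text{where} \quad \mu = \frac{2^{h(\mathbf{n}_k | \mathbf{d})}}{C_p}.
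\end{equation*}
Equality holds if and only if $\mathbf{y}_{k+1} - \mathbf{y}_k$ has density $q_\mu$, in which case it is independent of $\mathbf{d}$.
\end{corollary}

\begin{IEEEproof}
By induction, $\mathbf{y}_{0,\ldots,k}$ is a function of $\mathbf{d}$. Hence $-g_k(\mathbf{y}_{0,\ldots,k})$ is a prediction of $\mathbf{n}_k$ from $\mathbf{d}$, and its error is $\mathbf{y}_{k+1} - \mathbf{y}_k$. Apply Theorem~\ref{main} and Corollary~\ref{gap}.
\end{IEEEproof}

\section{Conclusion}

We have derived the entropic $\mathcal{L}_p$ bound of Fang and Zhu, together with its equality condition, from one application of $\ln t \leq t-1$ to one likelihood ratio. The argument covers every $0<p\leq\infty$ and every deterministic or randomized predictor. It also shows that the distribution of the error alone decides whether the bound is attained, and for finite $p$ it expresses the gap to the bound exactly.

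\end{document}
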